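# A MEAN ERGODIC PROOF OF STRONG CONVERGENCE FOR TWO ALGORITHMS OF WANG AND XU

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wang and Xu gave two anchored algorithms in Hilbert space for finding a fixed point of a nonexpansive mapping that also solves an inverse strongly monotone variational inequality. We give a short, self-contained proof of their strong convergence. The error of an iterate is bounded in terms of a weighted mean of the earlier iterates, and every weak cluster point of these means is a solution. No asymptotic regularity estimate is needed. We assume that a solution exists, and we keep Wang and Xu's conditions on the anchoring weights and their bounds on the step sizes. Their assumption that the step sizes have bounded variation is dropped.

*2020 Mathematics Subject Classification.* 47J20, 47J25, 47H09, 47H25.

*Key words and phrases.* Variational inequality, nonexpansive mapping, inverse strongly monotone operator, Halpern iteration, weighted mean.

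## 1. Introduction

Throughout, $C$ is a nonempty closed convex subset of a real Hilbert space $\mathcal H$. The mapping $S:C\to C$ is nonexpansive, and $A:C\to\mathcal H$ is $\nu$-inverse strongly monotone ($\nu$-ism) for some $\nu>0$. This means that, for $x,y\in C$,
$$\|Sx-Sy\|\le\|x-y\|,\qquad \langle Ax-Ay,x-y\rangle\ge\nu\|Ax-Ay\|^2 .$$
The variational inequality for $A$ asks for a point $q$ with
$$q\in C,\qquad \langle Aq,v-q\rangle\ge0\quad(v\in C).\tag{1.1}$$
Write $\Omega(A;C)$ for its solution set and $Fix(S)$ for the fixed point set of $S$. Given an anchor $u\in C$, the task is to find the point nearest to $u$ in
$$F:=Fix(S)\cap\Omega(A;C).\tag{1.2}$$

Takahashi and Toyoda [16] obtained a point of $F$ as a weak limit. Iiduka and Takahashi [11] obtained the nearest one as a strong limit of the iteration
$$x_{n+1}=\alpha_nu+(1-\alpha_n)SP_C(x_n-\lambda_nAx_n),\tag{1.3}$$
which extends that of Halpern [10] and Wittmann [18]. Wang and Xu [17, Theorems 3.2 and 3.5] proved strong convergence of two algorithms, (3.1) and (3.6) below, in which the anchor enters before $S$ is applied. Relaxed variants were studied by Yao, Liou and Chen [20], and a viscosity variant by May [13].

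The proofs in [11, 13, 17] share a plan. They compare consecutive steps and apply a lemma on recursive inequalities (see [19]) to get asymptotic regularity, that is, $x_{n+1}-x_n\to0$. They deduce that the residuals vanish, identify the weak cluster points of $(x_n)$, and finish with a second recursive inequality. The textbook proof for $A=0$ [5, Theorem 30.1], recently formalized in [2], also passes through asymptotic regularity, as does the Banach limit proof of Shioji and Takahashi [15]. Comparing consecutive steps is what calls for a hypothesis on $\lambda_{n+1}-\lambda_n$. The comparison can be avoided for strongly nonexpansive sequences of mappings (see Aoyama and Toyoda [1]), but that setting does not cover a general nonexpansive $S$.

Our proof omits asymptotic regularity altogether. With $p=P_Fu$, summing the basic one-step estimate gives
$$\|x_N-p\|^2\le2\langle u-p,\bar x_N-p\rangle+o(1),$$
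where $\bar x_N$ is a weighted mean of $x_0,\dots,x_{N-1}$. So only the weak cluster points of the *means* need to be located. This is easy, because $F$ is defined by affine inequalities, which can be averaged. Consecutive step sizes are never compared, and the hypothesis $\sum|\lambda_{n+1}-\lambda_n|<\infty$ of [17] disappears.

The averaging devices are classical. For fixed points they come from the nonlinear ergodic theorems of Baillon [3] and Brézis and Browder [6]. For variational inequalities they come from Minty's argument [14], as used by Bruck [8]. Our contribution is to apply them with the weights that the anchored iteration itself generates. We know of no earlier proof along these lines.

Section 2 contains two elementary lemmas, Section 3 the convergence proofs, and Section 4 some applications.

## 2. Preliminaries and notation

We use two basic facts about a nonempty closed convex set $K\subseteq\mathcal H$. Every bounded sequence in $K$ has a subsequence converging weakly to a point of $K$, and the metric projection $P_K$ satisfies
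$$\langle x-P_Kx,\,P_Kx-v\rangle\ge0\qquad(x\in\mathcal H,\ v\in K).\tag{2.1}$$
Note also that $A$ is monotone and $(1/\nu)$-Lipschitz.

The following description of $F$ is well known (see [5, Proposition 4.23] and [14]).

**Lemma 2.1.** *For $v\in C$, define continuous affine functions on $\mathcal H$ by*
$$f_v(q)=\|q-Sv\|^2-\|q-v\|^2,\qquad g_v(q)=\langle Av,q-v\rangle .$$
*Then $F=\{q\in C: f_v(q)\le0\text{ and }g_v(q)\le0\text{ for all }v\in C\}$. In particular, $F$ is closed and convex.*

*Proof.* Points of $F$ satisfy the inequalities because $S$ is nonexpansive and $A$ is monotone. Conversely, let $q\in C$ satisfy them. Then $f_q(q)\le0$ gives $Sq=q$. For $v\in C$ and $0<t\le1$, put $v_t=q+t(v-q)$. From $g_{v_t}(q)\le0$ we get $\langle Av_t,v-q\rangle\ge0$, and letting $t\to0$ gives (1.1). □

**Assumption 2.2.** The parameters satisfy:

- (a) $0<a\le\lambda_n\le b<2\nu$ for some constants $a,b$;
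- (b) $\alpha_n\in(0,1)$, $\alpha_n\to0$ and $\sum\alpha_n=\infty$;
- (c) either $\sum|\alpha_{n+1}-\alpha_n|<\infty$ or $|\alpha_{n+1}-\alpha_n|/\alpha_n\to0$.

This is [17, Assumption 2.4] without the condition on $\lambda_{n+1}-\lambda_n$. Set
$$W_0=1,\qquad W_{n+1}=\frac{W_n}{1-\alpha_n},\qquad w_n=W_{n+1}-W_n=\alpha_nW_{n+1}.$$
By (b), $W_n$ increases to $\infty$. The *means* of a sequence $(s_n)$ of numbers or vectors are the convex combinations
$$\bar s_N=\frac1{W_N-1}\sum_{n=0}^{N-1}w_ns_n\qquad(N\ge1).$$
Call a real sequence *negligible* if its means tend to $0$. The negligible sequences form a vector space. The next lemma is the familiar summation by parts argument for strongly regular summation methods (cf. Lorentz [12]).

**Lemma 2.3.** *Let Assumption 2.2 hold and let $(s_n)$ be a bounded real sequence.*

- (i) *If $s_n\to0$, then $(s_n)$ is negligible.*
- (ii) *The sequence $(s_n-s_{n+1})$ is negligible.*

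*Proof.* (i) If $|s_n|\le\varepsilon$ for all large $n$, then $\limsup|\bar s_N|\le\varepsilon$, because $W_N\to\infty$.

(ii) Since $w_n=\alpha_nW_{n+1}=\alpha_nW_n+\alpha_nw_n$, we have
$$w_n(s_n-s_{n+1})=\big(\alpha_nW_ns_n-\alpha_{n+1}W_{n+1}s_{n+1}\big)+w_n\alpha_ns_n+W_{n+1}(\alpha_{n+1}-\alpha_n)s_{n+1}.$$
Summed over $n<N$, each of the three terms is $o(W_N)$. The first telescopes to $\alpha_0s_0-\alpha_NW_Ns_N$. The second is covered by (i). So is the third if $|\alpha_{n+1}-\alpha_n|/\alpha_n\to0$, since $W_{n+1}=w_n/\alpha_n$. If instead $\sum|\alpha_{n+1}-\alpha_n|<\infty$, dominated convergence applies to the third term: $W_{n+1}/W_N\le1$ for $n<N$, and this ratio tends to $0$ for each fixed $n$. □

## 3. The algorithms and their convergence

We first record a form of the standard estimate for a projected gradient step.

**Lemma 3.1.** *For $x,y\in C$, $p\in\Omega(A;C)$ and $\lambda>0$,*
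$$2\langle x-\lambda Ax-y,\,y-p\rangle\le\|x-p\|^2-\|y-p\|^2-\Big(1-\frac\lambda{2\nu}\Big)\|x-y\|^2 .$$

*Proof.* Put $h=Ax-Ap$. Since $\langle Ap,y-p\rangle\ge0$,
$$\langle Ax,y-p\rangle\ge\langle h,x-p\rangle-\langle h,x-y\rangle\ge\nu\|h\|^2-\|h\|\,\|x-y\|\ge-\frac{\|x-y\|^2}{4\nu}.$$
Combine this with $2\langle x-y,y-p\rangle=\|x-p\|^2-\|y-p\|^2-\|x-y\|^2$. □

The first algorithm of Wang and Xu starts from $x_0,u\in C$ and sets
$$x_{n+1}=S[\alpha_nu+(1-\alpha_n)P_C(x_n-\lambda_nAx_n)],\qquad n\ge0.\tag{3.1}$$
The following result contains their main theorem [17, Theorem 3.2].

**Theorem 3.2.** *Let $S:C\to C$ be nonexpansive and $A:C\to\mathcal H$ be $\nu$-ism. If $F\neq\emptyset$ and Assumption 2.2 holds, then the sequence (3.1) converges strongly to $P_Fu$.*

*Proof.* Put $p=P_Fu$ and $c=1-b/(2\nu)>0$. Let
$$y_n=P_C(x_n-\lambda_nAx_n),\qquad z_n=\alpha_nu+(1-\alpha_n)y_n,$$
so that $x_{n+1}=Sz_n$, and write
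$$d_n=\|x_n-p\|^2,\qquad r_n=\|x_n-y_n\|,\qquad e_n=r_n+\alpha_n .$$
Below, $v$ is an arbitrary point of $C$. Constants in $O(\cdot)$ may depend on $v$ but not on $n$.

**Step 1.** *Estimates for a single step.*

By (2.1),
$$\langle x_n-\lambda_nAx_n-y_n,\,y_n-v\rangle\ge0 .\tag{3.2}$$
Taking $v=p$ and using Lemma 3.1 gives $\|y_n-p\|^2\le d_n-cr_n^2$. In particular,
$$\|x_{n+1}-p\|\le\|z_n-p\|\le\alpha_n\|u-p\|+(1-\alpha_n)\|x_n-p\| .$$
By induction $(x_n)$ is bounded, and hence so are $(y_n)$, $(z_n)$ and $(Ax_n)$. Apply $\|\xi+\eta\|^2\le\|\xi\|^2+2\langle\eta,\xi+\eta\rangle$ with $\xi=(1-\alpha_n)(y_n-p)$ and $\eta=\alpha_n(u-p)$ to get
$$d_{n+1}\le(1-\alpha_n)(d_n-cr_n^2)+2\alpha_n\langle u-p,z_n-p\rangle .\tag{3.3}$$
Moreover, the definition of $z_n$ and inequality (3.2), with $\lambda_n\ge a$, give respectively
$$\|z_n-x_n\|=O(e_n),\qquad\langle Ax_n,y_n-v\rangle\le O(e_n).\tag{3.4}$$

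**Step 2.** *Every sequence that is $O(e_n)$ is negligible.*

By (3.3), $0\le cr_n^2\le d_n-d_{n+1}+O(\alpha_n)$. Thus $(r_n^2)$ is negligible by Lemma 2.3. The square of a mean is at most the mean of the squares, so $(r_n)$ is negligible. Hence so is $(e_n)$, and the claim follows.

**Step 3.** *Every weak cluster point of $(\bar x_N)$ lies in $F$.*

By (3.4), $\|x_{n+1}-Sv\|^2\le\|z_n-v\|^2=\|x_n-v\|^2+O(e_n)$. Therefore
$$f_v(x_n)\le\|x_n-Sv\|^2-\|x_{n+1}-Sv\|^2+O(e_n).$$
By monotonicity and (3.4),
$$g_v(x_n)\le\langle Ax_n,x_n-v\rangle\le\|Ax_n\|\,r_n+\langle Ax_n,y_n-v\rangle\le O(e_n).$$
Both right-hand sides are negligible, by Lemma 2.3(ii) and Step 2. Affine functions commute with means, so
$$\limsup_{N\to\infty} f_v(\bar x_N)\le0,\qquad\limsup_{N\to\infty} g_v(\bar x_N)\le0 .$$
Since $f_v$ and $g_v$ are weakly continuous and $\bar x_N\in C$, Lemma 2.1 gives the claim.

**Step 4.** *$x_n\to p$.*

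Multiplying (3.3) by $W_{n+1}$ gives $W_{n+1}d_{n+1}\le W_nd_n+2w_n\langle u-p,z_n-p\rangle$. Sum over $n<N$ and divide by $W_N-1$. Since $\bar z_N-\bar x_N\to0$ by (3.4) and Step 2, we obtain
$$d_N\le\frac{d_0}{W_N-1}+2\langle u-p,\bar z_N-p\rangle=2\langle u-p,\bar x_N-p\rangle+o(1).\tag{3.5}$$
As $(\bar x_N)$ is bounded, the upper limit of the right-hand side equals $2\langle u-p,q-p\rangle$ for some weak cluster point $q$ of $(\bar x_N)$. By Step 3, $q\in F$, so this number is at most $0$ by (2.1). Hence $d_N\to0$. □

The second algorithm of Wang and Xu, again with $x_0,u\in C$, is
$$x_{n+1}=SP_C[\alpha_nu+(1-\alpha_n)(x_n-\lambda_nAx_n)],\qquad n\ge0.\tag{3.6}$$
Their result [17, Theorem 3.5] assumes $Fix(S)\cap A^{-1}(0)\ne\emptyset$. We need only the weaker condition $F\ne\emptyset$. For parameters of bounded variation, that weakening is already in [20] (see the account in [13]).

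**Theorem 3.3.** *Under the hypotheses of Theorem 3.2, the sequence (3.6) converges strongly to $P_Fu$.*

*Proof.* Put $y_n=z_n=P_C[\alpha_nu+(1-\alpha_n)(x_n-\lambda_nAx_n)]$, and define $p,c,d_n,r_n,e_n$ as before. Steps 2–4 use only the relation $x_{n+1}=Sz_n$, boundedness, (3.3) and (3.4). We check the last three.

By (2.1), for $v\in C$,
$$(1-\alpha_n)\langle x_n-\lambda_nAx_n-z_n,\,z_n-v\rangle\ge\alpha_n\langle z_n-u,z_n-v\rangle .\tag{3.7}$$
Taking $v=p$ and using Lemma 3.1 gives
$$(1+\alpha_n)\|z_n-p\|^2\le(1-\alpha_n)(d_n-cr_n^2)+2\alpha_n\langle u-p,z_n-p\rangle .$$
This implies (3.3). Since $2\langle u-p,z_n-p\rangle\le\|u-p\|^2+\|z_n-p\|^2$, it also implies
$$d_{n+1}\le\|z_n-p\|^2\le(1-\alpha_n)d_n+\alpha_n\|u-p\|^2,$$
so $(x_n)$, $(z_n)$ and $(Ax_n)$ are bounded. Finally, $\|z_n-x_n\|=r_n$, and the second part of (3.4) follows from (3.7) because $\inf_n(1-\alpha_n)\lambda_n>0$. □

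**Remark 3.4.** Under the same hypotheses, the proof also applies to (1.3). Keep $y_n=P_C(x_n-\lambda_nAx_n)$. Since $\|Sy_n-p\|\le\|y_n-p\|$, Step 1 gives boundedness, the second part of (3.4), and (3.3) with $z_n=x_{n+1}$. In Step 3, use $\|x_{n+1}-Sv\|\le\|y_n-v\|+O(\alpha_n)\le\|x_n-v\|+O(e_n)$. The equality in (3.5) holds because $\langle u-p,x_{n+1}-x_n\rangle$ is negligible by Lemma 2.3(ii).

## 4. Applications

The problems treated in [17, Section 4] can now be handled with no condition on the variation of $(\lambda_n)$. In this section $x_0,u\in C$, and $S:C\to C$ is any nonexpansive mapping.

### 4.1. Strict pseudocontractions

Let $T:C\to C$ be strictly $\kappa$-pseudocontractive, where $0\le\kappa<1$. Equivalently, $I-T$ is $\frac{1-\kappa}2$-ism [7].

**Corollary 4.1.** *Suppose that $Fix(S)\cap Fix(T)\ne\emptyset$ and that Assumption 2.2 holds with $\nu=(1-\kappa)/2$. Then the sequence*
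$$x_{n+1}=S\big[\alpha_nu+(1-\alpha_n)\big((1-\lambda_n)x_n+\lambda_nTx_n\big)\big]$$
*converges strongly to the projection of $u$ onto $Fix(S)\cap Fix(T)$.*

*Proof.* Let $A=I-T$. Taking $v=Tq$ in (1.1) shows that $\Omega(A;C)=Fix(T)$. Since $0<\lambda_n<1$, the point $x_n-\lambda_nAx_n$ lies in $C$. The iteration is therefore (3.1), and Theorem 3.2 applies. □

### 4.2. Constrained minimization and split feasibility

**Corollary 4.2.** *Let $\varphi:\mathcal H\to\mathbb R$ be convex and differentiable with a $(1/\nu)$-Lipschitz gradient. Suppose that $G=Fix(S)\cap\arg\min_C\varphi$ is nonempty and that Assumption 2.2 holds. Then, with $A=\nabla\varphi$, both (3.1) and (3.6) converge strongly to $P_Gu$.*

*Proof.* By the Baillon–Haddad theorem [4], the gradient of such a function is $\nu$-ism. By convexity, $\Omega(\nabla\varphi;C)=\arg\min_C\varphi$. Apply Theorems 3.2 and 3.3. □

For example, let $B\neq0$ be a bounded linear operator from $\mathcal H$ to a real Hilbert space $\mathcal K$, and let $Q\subseteq\mathcal K$ be closed and convex with $C\cap B^{-1}(Q)\ne\emptyset$. The convex function $\varphi(x)=\frac12\|(I-P_Q)Bx\|^2$ has the $\|B\|^2$-Lipschitz gradient $B^*(I-P_Q)B$ (see [9]), and $\arg\min_C\varphi=C\cap B^{-1}(Q)$. So Corollary 4.2, with $S=I$ and $\nu=\|B\|^{-2}$, covers the consistent split feasibility problem. When $Q$ is a single point, it covers the consistent convexly constrained linear inverse problem.
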